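# The constraints that admit degree-preserving lift-and-project

Claude

*Autonomous unpublished manuscript*

## Abstract

Lift-and-project procedures turn the inequalities valid on a set $D$ into those valid on $D\cap V$, where $V$ requires some variables to be binary. Zuluaga, Vera and Peña extended them to polynomial inequalities of any degree $m$, and to some other varieties $V$.

We determine all semialgebraic constraints $V$ for which such a procedure exists, when $D$ is compact and may involve additional continuous variables. They are the finite unions of *facial sets*, which are obtained from the ambient set by repeatedly passing to the zero set of a non-negative polynomial of degree at most $m$. For every other semialgebraic $V$ there is a compact semialgebraic $D$ such that the cone of valid inequalities for $D\cap V$ has no description by linear matrix inequalities and finitely many copies of the cone for $D$.

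We also show that the least number of facial sets with union $V$ is the worst-case number of inequalities for $D$ needed to derive one strict inequality for $D\cap V$. As applications, we find the exact degree at which lift-and-project becomes possible for rank constraints. We also prove that the $2^n$ copies used by the Balas-Ceria-Cornuéjols procedure are necessary in the worst case, even if linear matrix inequalities of any size are free.

## 1 Introduction

The motivation for this work is to find out how far lift-and-project extends beyond 0–1 programming. The procedures of Balas-Ceria-Cornuéjols [3], Sherali-Adams [22] and Lovász-Schrijver [16] compute the 0–1 hull of a convex set from finitely many copies of that set. Zuluaga, Vera and Peña [23] recast them as operations on the cone $\mathcal P_m(D)$ of polynomials of degree at most $m$ that are non-negative on $D$. Their objective was to describe $\mathcal P_m(D\cap V)$ in terms of $\mathcal P_m(D)$ for a variety $V$. They achieved it for variables in $\{0,1\}$ or $\{-1,0,1\}$, and for any variety once $m$ is at least twice the degree of its equations.

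This leaves the general question open. For example, can a spherical constraint be imposed in degree two? Can a rank constraint be imposed in low degree, or a linear inequality in any degree?

Our main result settles the question for every semialgebraic $V$ and every $m$, with $D$ compact and allowed to involve continuous variables that $V$ does not constrain. The answer depends on one number $\beta_m(V)$, the least number of facial sets whose union is $V$.

- If $\beta_m(V)$ is finite, one operator with $\beta_m(V)$ copies of $\mathcal P_m(D)$ works for all $D$. No sound inference rule, linear or not, can manage with fewer inequalities for $D$ (Theorems 1 and 5).
- If $\beta_m(V)$ is infinite, then for some $D$, accuracy $\epsilon$ requires $\epsilon^{-\Omega(1)}$ inequalities (Theorem 6). Moreover, for some semialgebraic $D$, the cone $\mathcal P_m(D\cap V)$ has no description by copies of $\mathcal P_m(D)$ and linear matrix inequalities (LMI), even one designed for that particular $D$ (Theorem 10).
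- For $V=\{0,1\}^n$, descriptions designed for a particular $D$ can still need $2^n$ copies, whatever the size of their LMIs. This holds in degree one inside the unit cube, and in degrees two and three without that restriction (Theorem 11).

The positive direction is essentially known. Faces underlie Balas's facial disjunctive programs [2], the penalty argument of [17, 23], and the conic reformulations of [8, 14, 18]. Our facial sets come from facial reduction [7], and are the core varieties of the truncated moment problem [5]. The contribution here is the converse.

Several earlier results are related to that converse. Balas, Tama and Tind [4] characterize when sequential convexification succeeds on a given instance in degree one, which concerns one particular procedure. The number $2^n$ is familiar from the cropped cube [10], and Balas's formulation for a union of polytopes is known to be optimal in its number of variables among formulations of polynomial size [11].

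Closest to Theorem 10 is Scheiderer's theorem [21] that many cones $\mathcal P_m(S)$ have no LMI description. That theorem says nothing about descriptions which may use $\mathcal P_m(D)$, since this cone often has no LMI description itself. We use his idea of examining leading forms at a generic point, as presented in [12], together with the factorization principle of [13]. What is added is a way to control the contribution of the copies of $\mathcal P_m(D)$. Obstructions of a different kind, for products of small cones, appear in [1, 19].

Section 2 introduces relative descriptions and facial sets, with examples. Section 3 gives the operator and a dual test for the existence of facial sets. Section 4 counts valid inequalities, and Section 5 treats descriptions that depend on $D$. Section 6 collects the characterization and its consequences.

## 2 Preliminaries

### 2.1 Problems and notation

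Let $\mathcal H_{n,m}$ be the space of real polynomials in $n$ variables of degree at most $m$. For a subset $S$ of a Euclidean space, $\mathcal P_m(S)$ and $\mathcal P^o_m(S)$ denote the polynomials of degree at most $m$ that are non-negative, respectively positive, on $S$. As in [23], $K\approx\mathcal P_m(S)$ means $\mathcal P^o_m(S)\subseteq K\subseteq\mathcal P_m(S)$. The ideal of polynomials vanishing on $S$ is $I(S)$, and $\|\cdot\|$ is any norm on the space at hand.

**Blanket Assumption:** $m\ge1$ and $\emptyset\ne V\subseteq U\subseteq\mathbb R^n$. A *domain* is a compact set $D\subseteq U\times\mathbb R^r$ for some $r\ge0$. We write $D\cap V$ for $D\cap(V\times\mathbb R^r)$.

The ambient set $U$ records what is known in advance about the constrained variables. In mixed 0–1 programming, $U=[0,1]^n$, $V=\{0,1\}^n$, and there are $r$ continuous variables.

A map is *Nash* if it is analytic and semialgebraic. We use the following standard facts [6].

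- Choices from semialgebraic families of non-empty sets can be made semialgebraically.
- A semialgebraic map on an open set is Nash on a dense open subset.
- Semialgebraic maps do not increase dimension, and $\dim(\overline S\setminus S)<\dim S$ for non-empty semialgebraic $S$.
- A semialgebraic set is a finite union of images of Nash maps defined on Euclidean spaces.

### 2.2 Relative descriptions

We say that $Q$ has a *description by $k$ copies of $K$* if

$$Q=\{p:\ \mathcal Ap=\mathcal B(q_1,\dots,q_k,Y),\ \ q_1,\dots,q_k\in K,\ \ Y\succeq0\}\tag{1}$$

for some linear maps $\mathcal A,\mathcal B$ and a symmetric matrix variable $Y$ of any size. This allows free variables, linear inequalities and second order cone constraints. All the operators in [23, Sec. 4] have this form. In particular, the Balas-Ceria-Cornuéjols operator for $n$ binary variables uses $2^n$ copies.

We say that $q_1,\dots,q_k$ *imply $p$ on $V$* if $p\ge0$ at every point of $V\times\mathbb R^r$ at which all the $q_i$ are non-negative.

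Suppose that one fixed description (1), applied to $K=\mathcal P_m(D)$, gives $Q\subseteq\mathcal P_m(D\cap V)$ for every domain $D\subseteq U\times\mathbb R^r$. Taking $D$ to be a point shows that the $q_i$ in (1) imply $p$ on $V$. The same holds for any sound nonlinear rule, such as one that multiplies the $q_i$.

### 2.3 Facial sets

A set $W\subseteq U$ is *facial* (in degree $m$) if there are $l\ge0$ and $f_1,\dots,f_l\in\mathcal H_{n,m}$ such that $W=U_l$, where

$$U_0=U,\qquad f_i\ge0\text{ on }U_{i-1},\qquad U_i=\{x\in U_{i-1}:f_i(x)=0\}.\tag{2}$$

Let $\beta_m(V)$ be the least number of facial sets whose union is $V$, or $\infty$ if no finite number suffices.

**Example 1** Let $U=[0,1]^n$ and $V=\{0,1\}^n$. For $m=1$ the facial sets are the faces of the cube, so $\beta_1(V)=2^n$. For $m\ge2$ the polynomial $\sum x_i(1-x_i)$ gives $\beta_m(V)=1$.

In the remaining examples $U$ is the whole space. Facial sets are then varieties, so $\beta_m([0,1])=\infty$ for every $m$. Furthermore, if $V\ne U$ is an irreducible variety with $\beta_m(V)<\infty$, then $V$ itself is facial. Hence some non-zero, globally non-negative polynomial of degree at most $m$ vanishes on $V$.

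**Example 2** Let $m\in\{2,3\}$. A non-negative polynomial of degree at most three on an affine space has degree at most two, and its zero set is affine. Thus $\beta_m(V)<\infty$ exactly when $V$ is a finite union of affine subspaces. In particular $\beta_m(\{0,1\}^n)=2^n$.

**Example 3** Let $V=\{f=0\}$, where $f$ is irreducible of degree $d$ and changes sign. Then $I(V)=\langle f\rangle$ [6, Thm. 4.5.1]. If a multiple $fg$ is non-negative, its gradient $g\nabla f$ vanishes on $V$, so $f$ divides $g$. Hence $\beta_m(V)=\infty$ for $m<2d$, while $\beta_m(V)=1$ for $m\ge2d$.

**Example 4** Let $V$ be the irreducible variety of $a\times b$ matrices of rank at most $\rho<\min(a,b)$. Suppose that $f\ge0$ vanishes on $V$ and $f(X)>0$. Fix singular vectors of $X$ and regard $f$ as a polynomial in the diagonal entries. Each of its monomials involves at least $\rho+1$ variables. A vertex of its Newton polytope has even exponents, so $\deg f\ge2\rho+2$. The sum of the squared minors of order $\rho+1$ attains this degree. Hence $\beta_m(V)=\infty$ for $m<2\rho+2$, and $\beta_m(V)=1$ otherwise.

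## 3 An approximation scheme for unions of facial sets

The following theorem iterates the penalty argument of [23, Thm. 2].

**Theorem 1** *Assume $V=W_1\cup\dots\cup W_k$ with each $W_j$ facial, and let*

$$\Phi(K)=\{p:\ \exists\, q_1,\dots,q_k\in K,\ \ p\equiv q_j \bmod I(W_j\times\mathbb R^r),\ j=1,\dots,k\},$$

*where $p$ ranges over $\mathcal H_{n+r,m}$. If $D$ is a domain and $K\approx\mathcal P_m(D)$, then $\Phi(K)\approx\mathcal P_m(D\cap V)$.*

*Proof.* The $q_j$ imply $p$ on $V$, so $\Phi(K)\subseteq\mathcal P_m(D\cap V)$. For the other inclusion, let $W_j$ be given by (2). If $q>0$ on $D\cap U_i$, then the relatively open sets $\{q+cf_i>0\}$ increase with $c$ and cover the compact set $D\cap U_{i-1}$. So $q+cf_i>0$ on $D\cap U_{i-1}$ for some $c$.

Start from $p\in\mathcal P^o_m(D\cap V)$ and apply this for $i=l,\dots,1$. The result is $q_j=p+\sum c_if_i\in\mathcal P^o_m(D)\subseteq K$. □

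For the converse we need a certificate that facial sets are unavailable. Let $v(x)$ be the evaluation functional at $x$ on $\mathcal H_{n,m}$. Call $A\subseteq V$ *obstructed* if there are a finite set $Z\subseteq U$ and weights $\nu_z>0$ such that

$$Z\not\subseteq V,\qquad \sum_{z\in Z}\nu_zv(z)\in\operatorname{span}v(A).\tag{3}$$

**Lemma 2** *A set $A\subseteq V$ lies in a facial subset of $V$ if and only if it is not obstructed.*

*Proof.* Suppose $A\subseteq U_l\subseteq V$ as in (2). Applying a relation (3) to $f_1,\dots,f_l$ in turn gives $Z\subseteq U_l\subseteq V$, a contradiction.

Conversely, choose a facial set $W\supseteq A$ for which $\operatorname{span}v(W)$ has minimal dimension. By minimality, every $f\in\mathcal P_m(W)$ that vanishes on $A$ vanishes on $W$. So the image of $\operatorname{cone}v(W)$ in $\operatorname{span}v(W)/\operatorname{span}v(A)$ has dual cone $\{0\}$. Being dense and convex, it is the whole quotient. If there is $z\in W\setminus V$, then $-v(z)\in\operatorname{cone}v(W)+\operatorname{span}v(A)$, which gives (3). □

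**Lemma 3**

*(i) If $1\le k<\beta_m(V)$, there is a finite $V_0\subseteq V$ such that every partition of $V_0$ into at most $k$ classes has an obstructed class.*

*(ii) If $V$ is semialgebraic and $\beta_m(V)=\infty$, some Nash map $\xi:\mathbb R^\ell\to V$ has an obstructed image.*

*Proof.* Every obstructed set has a finite obstructed subset. If (i) failed, Tychonoff's theorem applied to $\{1,\dots,k\}^V$ would therefore partition $V$ into at most $k$ classes, none obstructed. Lemma 2 would then give $\beta_m(V)\le k$. For (ii), write $V$ as a finite union of Nash images and apply Lemma 2 to each. □

## 4 Counting valid inequalities

We next show that the number of copies in Theorem 1 is optimal. Two continuous variables $y_1,y_2$ suffice for this.

**Observation 1** *Let $R\in\mathcal H_{2,m}$ have no $y_2^m$ term, and let $c\in\mathbb R$. If $R(s^m+c,s)=0$ for more than $m^2$ values of $s$, then $R=0$.*

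Indeed, $R(s^m+c,s)$ has degree at most $m^2$, and the products $(y_1-c)^ay_2^b$ with $b<m$ become distinct powers of $s$.

Fix $\alpha\in[0,1]$, with $\alpha=0$ if $m=1$ and $\alpha>0$ otherwise. Put

$$g(x,y)=y_1-y_2^m-\alpha|x|^2,\qquad \pi(x,s)=(x,\ s^m+\alpha|x|^2,\ s).$$

Thus $\deg g=m$ and $g\circ\pi=0$. Let $e$ be the unit vector in the direction of $y_1$. Given a finite obstructed set $A$ with a relation (3), a finite set $\Theta\subseteq[0,1]$ with more than $m^2$ elements, and $\eta>0$, put

$$D_A=\pi(Z\times\Theta)\ \cup\ \{\pi(z,s)\pm\eta e:\ z\in Z\setminus V,\ s\in\Theta\}.$$

**Lemma 4** *If $\alpha$ is small enough, then for every $\eta>0$ there is $C$ such that*

$$\max_{x\in A}\|q(x,\cdot)\|\le C\max_{A\times\Theta}|q\circ\pi|\qquad\text{for all }q\in\mathcal P_m(D_A).$$

*Proof.* Write $q=cg+R$, where $R$ has no $y_2^m$ term. Then $q\circ\pi=R\circ\pi$. Put $\delta=\max_{A\times\Theta}|q\circ\pi|$ and $\rho=\max_{z\in Z}\|R(z,\cdot)\|$. The implicit constants below do not depend on $q$ or $\alpha$. By Observation 1 and compactness,

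$$\|R(x,\cdot)\|=O\Big(\max_{s\in\Theta}|q(\pi(x,s))|\Big),\qquad x\in A\cup Z.\tag{4}$$

In particular, $\|R(x,\cdot)\|=O(\delta)$ for $x\in A$. Applying (3) to $R(\cdot,s^m,s)$ now gives, for $s\in\Theta$,

$$\sum_z\nu_z\,q(\pi(z,s))=\sum_z\nu_zR(z,s^m,s)+O(\alpha\rho)=O(\delta+\alpha\rho).$$

The terms on the left are non-negative, so (4) yields $\rho=O(\delta+\alpha\rho)$. Hence $\rho=O(\delta)$ when $\alpha$ is small.

Finally, take $z\in Z\setminus V$. Then $0\le q(\pi(z,s)\pm\eta e)=\pm c\eta+R(\pi(z,s)\pm\eta e)$. Thus $|c|$ is at most $\delta$ times a constant depending on $\eta$, and the claim follows. □

The domains below can often be made convex, by the following observation.

**Observation 2** *Assume that $m\ge2$ and $V$ is closed. Let $D$ consist of points $\pi(x,s)$ and $\pi(z,s)\pm\eta e$, where $s\ge0$ and each $z$ satisfies $\eta\le\alpha\operatorname{dist}(z,V)^2$. Then $g\ge0$ on $(\operatorname{conv}D)\cap V$.*

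To see this, let $\bar w=\sum\theta_jw_j$ be a convex combination of points of $D$. Denote their $x$-components by $\bar x$ and $x_j$, and assume $\bar x\in V$. Convexity of $s^m$ on $s\ge0$ gives

$$g(\bar w)\ge\sum_j\theta_j\big(g(w_j)+\alpha|x_j-\bar x|^2\big)\ge0.$$

**Theorem 5** *Let $1\le k<\beta_m(V)$. There are a finite set $D\subseteq U\times\mathbb R^2$ and $p\in\mathcal P^o_m(D\cap V)$ such that no $k$ members of $\mathcal P_m(D)$ imply $p$ on $V$. If $m\ge2$, $U$ is convex and $V$ is closed, then $D$ can instead be taken to be a polytope.*

*Proof.* Take $V_0$ from Lemma 3(i), and let $\Theta$ have $km^2+1$ elements. Choose $\alpha$ so that Lemma 4 applies to every obstructed $A\subseteq V_0$. Let $D$ be the union of $\pi(V_0\times\Theta)$ and the corresponding sets $D_A$. Since $g=0$ on $D\cap V$, we have $g+\epsilon\in\mathcal P^o_m(D\cap V)$ for $0<\epsilon\le1$.

Suppose that $q_1,\dots,q_k\in\mathcal P_m(D)$ imply $g+\epsilon$ on $V$. For each $(x,s)\in V_0\times\Theta$, some $q_i$ is negative at $\pi(x,s)-2\epsilon e$. For this $i$,

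$$q_i(x,\cdot)\ne0,\qquad 0\le q_i(\pi(x,s))=O(\epsilon\|q_i(x,\cdot)\|).\tag{5}$$

For each $x$, one index $i(x)$ serves more than $m^2$ values of $s$. By interpolation, (5) then holds for $i=i(x)$ and all $s\in\Theta$.

Some class $A=\{x:i(x)=i\}$ is obstructed. Lemma 4 and (5) give

$$0<\max_{x\in A}\|q_i(x,\cdot)\|\le C'\epsilon\max_{x\in A}\|q_i(x,\cdot)\|,$$

with $C'$ independent of $\epsilon$ and of the $q_i$. This is impossible for small $\epsilon$.

For the last statement, choose $\eta$ as in Observation 2 and replace $D$ by its convex hull. This only shrinks $\mathcal P_m(D)$. □

When $\beta_m(V)=\infty$, a single domain forces polynomial growth.

**Theorem 6** *Assume that $V$ is semialgebraic and $\beta_m(V)=\infty$. There are a semialgebraic domain $D\subseteq U\times\mathbb R^2$, a polynomial $g\in\mathcal P_m(D\cap V)$ and constants $c,\kappa>0$ with the following property. For $0<\epsilon\le1$, at least $c\epsilon^{-\kappa}$ members of $\mathcal P_m(D)$ are needed to imply $g+\epsilon$ on $V$. If $m\ge2$, $U$ is convex and $V$ is closed, then $D$ can be taken convex.*

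*Proof.* Take $\xi$ from Lemma 3(ii). Choose a finite $A\subseteq\xi(\mathbb R^\ell)$ such that $v(A)$ spans $v(\xi(\mathbb R^\ell))$. Then $A$ is obstructed. Choose $\Theta$ and $\alpha$ as in Lemma 4.

By interpolation there are polynomial maps $u(t)$ and $s(t)\ge0$ such that the Nash curve $\gamma(t)=\pi(\xi(u(t)),s(t))$, $t\in[0,1]$, passes through all of $\pi(A\times\Theta)$. Let $D=\gamma([0,1])\cup D_A$. Each $v(\xi(u(t)))$ is a combination of $v(A)$ with bounded coefficients. Hence Lemma 4 gives

$$\|q(\xi(u(t)),\cdot)\|\le C\|q\circ\gamma\|_\infty,\qquad q\in\mathcal P_m(D),\ t\in[0,1].\tag{6}$$

The functions $q\circ\gamma$, $q\in\mathcal H_{n+2,m}$, form a finite-dimensional space of Nash functions. So there is $N$ such that each non-zero member has fewer than $N$ zeros in $[0,1]$.

For $0<\tau\le1/N$, let $\vartheta(\tau)$ be the minimum of $\max_j|f(t_j)|$ over members $f$ with $\|f\|_\infty=1$ and points $t_1,\dots,t_N\in[0,1]$ at mutual distance at least $\tau$. This function is positive by compactness, non-decreasing and semialgebraic. Therefore $\vartheta(\tau)\ge c_0\tau^L$ for some $c_0,L>0$.

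Suppose that $q_1,\dots,q_k\in\mathcal P_m(D)$ imply $g+\epsilon$ on $V$. One of them, say $q$, is negative at $N$ of the points $\gamma(j/(kN))-2\epsilon e$, $j=1,\dots,kN$. By (6), $q\circ\gamma\ne0$, and $0\le q\circ\gamma\le C'\epsilon\|q\circ\gamma\|_\infty$ at those $N$ parameters. Thus $c_0(kN)^{-L}\le C'\epsilon$, which is the claim with $\kappa=1/L$. The convex case follows again from Observation 2. □

**Remark 1** These bounds also apply to adaptive deterministic algorithms that access $D$ only by minimizing polynomials of degree at most $m$ over it. The answers to $k$ such calls give $k$ members of $\mathcal P_m(D)$. If these do not imply $p$ on $V$, then a point of $V\times\mathbb R^2$ with $p<0$ can be added to $D$ without invalidating any answer.

## 5 Descriptions that depend on the domain

A description (1) built for one particular $D$ can store information about $D$ in $\mathcal A$ and $\mathcal B$. Its $q_i$ need not imply $p$ on $V$, so Section 4 does not apply to it. We handle such descriptions by a local argument.

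An analytic function has an *exceptional zero of order $J$* at a point if its Taylor series there begins with a form of degree $J$ that is not a sum of squares. We need four classical facts:

- Sums of squares of forms of a given degree form a closed cone.
- Non-negative binary forms are sums of squares.
- The Motzkin form $M(s,h)=s^4h_1^2+s^2h_1^4+h_2^6-3s^2h_1^2h_2^2$ is non-negative but is not a sum of squares.
- A non-negative ternary form of degree at most two in one of its variables is a sum of squares [9, Thm. 7.1].

All limits of functions below are taken in finite-dimensional spaces.

### 5.1 Exceptional zeros are inherited

The next lemma says that a description cannot create exceptional zeros at generic points. It has to take them from a copy of $\mathcal P_m(D)$.

**Lemma 7** *Let $\Omega\subseteq\mathbb R^3$ be an open box. Let $D$ be the union of a semialgebraic set of dimension at most two and the images of Nash maps $\sigma_1,\dots,\sigma_l$ defined on $\Omega$. Suppose that (1), with $K=\mathcal P_m(D)$, defines $Q\approx\mathcal P_m(S)$, and let $\sigma:\Omega\to S$ be Nash. Then there are $u^0\in\Omega$ and $\Pi\subseteq\{1,\dots,k\}\times\{1,\dots,l\}$ with the following property.*

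*Let $p\in\mathcal P_m(S)$, and let $(q^\epsilon_1,\dots,q^\epsilon_k,Y^\epsilon)$ witness $p+\epsilon\in Q$ for a sequence $\epsilon\downarrow0$. Along a subsequence, $q_i^\epsilon\circ\sigma_b$ converges to a function $\psi_{ib}$ for each $(i,b)\in\Pi$, and:*

*(a) if $p\circ\sigma=0$, then all the $\psi_{ib}$ are zero;*

*(b) if $p\circ\sigma$ has an exceptional zero of order $J$ at $u^0$, then some $\psi_{ib}$ has an exceptional zero of order $J$ in $\Omega$.*

*Proof.* We first factor the description. Let $\mathcal C$ be the cone of tuples $\omega=(p,q_1,\dots,q_k,Y)$ satisfying (1). Let $E$ be its span, and let $\omega^0=(p^0,q^0_1,\dots,q^0_k,Y^0)$ be in its relative interior.

Within $E$, the cone $\mathcal C$ is defined by the inequalities $q_i(w)\ge0$ for $w\in D$, and $\varphi^{\mathrm T}Y\varphi\ge0$ for all vectors $\varphi$. Each of these functionals is either zero on $E$ or positive at $\omega^0$. Also, $Y$ annihilates $\ker Y^0$ throughout $E$. Define subsets of $E^*$ by

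$$X_0=\{\omega\mapsto\varphi^{\mathrm T}Y\varphi:\ \varphi\in\operatorname{range}Y^0,\ \varphi^{\mathrm T}Y^0\varphi=1\},$$

$$X_i=\{\omega\mapsto q_i(w)/q_i^0(w):\ w\in D,\ q^0_i(w)>0\},\qquad i=1,\dots,k.$$

They lie in the compact set $\{\chi\in\mathcal C^*:\chi(\omega^0)=1\}$. So $X=X_0\cup\overline{X_1}\cup\dots\cup\overline{X_k}$ is compact and semialgebraic, and it generates a closed cone. By duality, that cone is $\mathcal C^*$.

For $u\in\Omega$, the functional $\omega\mapsto p(\sigma(u))$ belongs to $\mathcal C^*$. Carathéodory's theorem and semialgebraic choice give semialgebraic maps $\lambda_j\ge0$ and $\chi_j\in X$ on $\Omega$ with

$$p(\sigma(u))=\sum_{j=1}^{\dim E}\lambda_j(u)\,\chi_j(u)(\omega)\qquad\text{for all }\omega\in E.\tag{7}$$

Restrict to an open ball $O\subseteq\Omega$ on which all these maps are Nash, each $\chi_j$ has constant rank, and each $\lambda_j$ is positive or identically zero. Discard the terms with $\lambda_j=0$.

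For $i\ge1$, the part of $\overline{X_i}$ that does not come from points of the sets $\sigma_b(\Omega)$ has dimension at most two. After further semialgebraic choices and shrinking $O$, each $\chi_j$ is therefore of one of three types:

1. $\chi_j(u)(\omega)=\varphi(u)^{\mathrm T}Y\varphi(u)$ with $\varphi$ Nash.
2. $\chi_j$ has rank at most two.
3. $\chi_j$ has rank three, and $\chi_j(u)(\omega)=(q_i/q_i^0)(\sigma_b(\phi(u)))$ for some $(i,b)$ and some Nash map $\phi:O\to\Omega$. Here $\phi$ is necessarily a local diffeomorphism.

Take any $u^0\in O$, and let $\Pi$ consist of the pairs $(i,b)$ that occur in type 3.

Now apply (7) to the witnesses of $p+\epsilon$. The terms are non-negative on $O$ and sum to $p\circ\sigma+\epsilon$. Each lies in a fixed finite-dimensional space of analytic functions. Along a subsequence they therefore converge to functions $T_j\ge0$ with sum $p\circ\sigma$.

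In type 3, the set $\phi(O)$ is open and $\Omega$ is connected. So $q_i^\epsilon\circ\sigma_b$ converges on all of $\Omega$ to some $\psi_{ib}$, and $T_j$ is $\psi_{ib}\circ\phi$ times a positive analytic function. This proves (a).

In case (b), each $T_j$ vanishes to order at least $J$ at $u^0$, because $0\le T_j\le p\circ\sigma$. The Taylor forms of degree $J$ of the $T_j$ cannot all be sums of squares.

In type 1, $T_j/\lambda_j$ is a limit of sums of squares from a fixed finite-dimensional space of analytic functions. The Gram matrices in a basis of that space are bounded, so the limit is again a sum of squares. Its Taylor form of degree $J$ is then a sum of squares too.

In type 2, the constant rank theorem gives local coordinates in which $T_j/\lambda_j$ depends on at most two variables. Its Taylor form of degree $J$ is thus a non-negative binary form in linear forms, and so is a sum of squares.

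Hence some term of type 3 has an exceptional zero of order $J$ at $u^0$. The corresponding $\psi_{ib}$ has one at $\phi(u^0)$. □

### 5.2 Constraints that are not finite unions of facial sets

Throughout this subsection, $V$ is semialgebraic and $\beta_m(V)=\infty$. We construct a domain in which the points outside $V$ suppress all exceptional zeros of a certain order. The first step produces a curve.

**Lemma 8** *There are a Nash curve $\gamma:\mathbb R\to V\times\mathbb R^4$, a finite set $Z\subseteq U$ with weights $\nu_z>0$, an even $d\ge4$, and $G\in\mathcal H_{n+4,m}$ such that the following hold, where $\zeta(f)=\sum_z\nu_zf(z,0)$.*

*(i) The space $\{f\circ\gamma:f\in\mathcal H_{n+4,m}\}$ has dimension $d+1$, and no non-zero member is $O(t^{d+1})$ at $t=0$.*

*(ii) For $f\in\mathcal H_{n+4,m}$, the value $\zeta(f)$ depends only on $f\circ\gamma$.*

*(iii) $G(\gamma(t))=t^d$, $\zeta(G)<0$, and $G(z,0)>0$ for $z\in Z\cap V$.*

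*Proof.* Let $A=\xi(\mathbb R^\ell)$ be as in Lemma 3(ii). Choose a relation (3) with $|Z|$ minimal, and put $\zeta_0=\sum\nu_zv(z)$.

We claim that $\zeta_0\notin\operatorname{cone}v(Z\cap V)$. Otherwise, subtract from $\nu$ the largest multiple of such a representation that keeps all weights non-negative. This gives a relation (3) with smaller support. By Farkas' Lemma, and after adding a small constant, there is therefore $a\in\mathcal H_{n,m}$ with $a>0$ on $Z\cap V$ and $\zeta_0(a)<0$. Put

$$G=y_1-y_2^m+a(x).$$

Let $X=A\times\mathbb R^2\times\Gamma$, where $\Gamma$ is either the $(y_3,y_4)$-plane or the curve $y_3=y_4^m$. Write $\mathcal H(X)$ for the space of restrictions of $\mathcal H_{n+4,m}$ to $X$.

By Observation 1, a member of $\mathcal H(X)$ that vanishes on $X'=X\cap\{G=0\}$ is a scalar multiple of $G$. Indeed, subtract a multiple of $G$ to remove the $y_2^m$ term, and then fix $x,y_3,y_4$. The same argument shows that the dimensions of $\mathcal H(X)$ for the two choices of $\Gamma$ differ by one. Choose $\Gamma$ so that this dimension is an odd number $d+1$. Since $1,y_1,y_2,y_4$ are independent on $X$, we have $d\ge4$.

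The set $X'$ is the image of a Euclidean space under a Nash map, and $\dim\mathcal H(X')=d$. Choose $d$ points of $X'$ with independent evaluations, and pass a polynomial curve through their parameters. This gives a Nash curve $\gamma_0$ in $X'$ to which $\mathcal H(X')$ restricts injectively. The Wronskian of independent analytic functions is not identically zero. After translating $t$, we may thus assume that $f\circ\gamma_0=O(t^d)$ implies $f=0$ on $X'$.

Obtain $\gamma$ by adding $t^d$ to the $y_1$-coordinate of $\gamma_0$. Then $\gamma$ lies in $X$, and (iii) holds. If $f\circ\gamma=O(t^{d+1})$, then $f\circ\gamma_0=O(t^d)$. So $f=cG$ on $X$, and $f\circ\gamma=ct^d$ forces $c=0$. This proves (i), and shows that $f\circ\gamma$ determines $f$ on $X$. Since $A\times\{0\}\subseteq X$, statement (ii) follows from (3). □

The second step turns this curve into a three-dimensional set.

**Lemma 9** *There are a semialgebraic domain $D$, an open box $\Omega\subseteq\mathbb R^3$, a Nash map $\sigma:\Omega\to D\cap V$ with $\dim(D\setminus\sigma(\Omega))\le2$, and an integer $J$ such that:*

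*(i) every point of $\Omega$ is an exceptional zero of order $J$ of $p\circ\sigma$ for some $p\in\mathcal P_m(D\cap V)$;*

*(ii) no limit of functions $q\circ\sigma$ with $q\in\mathcal P_m(D)$ has an exceptional zero of order $J$ in $\Omega$.*

*Proof.* Use the data of Lemma 8, and put $N=6m$ and $J=N+d-4$. For $w\in\mathbb R^{n+4}$ and $h\in\mathbb R^2$, let $\iota(w,h)$ list all monomials $h^\mu$ and $w_ih^\mu$ with $|\mu|\le6$, beginning with $w_1,\dots,w_n$. The polynomials $p\circ\iota$ with $\deg p\le m$ are exactly those of degree at most $m$ in $w$ and at most $N$ in $h$.

For a small $\delta>0$, to be fixed below, put $\Omega=(-\delta,\delta)^3$, $\sigma(t,h)=\iota(\gamma(t),h)$, and

$$D=\iota\Big(\big(\gamma([-\delta,\delta])\cup(Z\times\{0\})\big)\times[-\delta,\delta]^2\Big).$$

Fix a subspace of $\mathcal H_{n+4,m}$ that contains $G$ and restricts isomorphically onto the space in Lemma 8(i). For small $\tau$, it has a basis $f_{\tau,0},\dots,f_{\tau,d}$, continuous in $\tau$, such that uniformly

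$$f_{\tau,i}(\gamma(\tau+s))=s^i+O(s^{d+1}).$$

We have $f_{0,d}=G$. So, for small $\delta$ and $|\tau|\le\delta$, the number $\zeta(f_{\tau,d})$ is negative, and $f_{\tau,d}(z,0)$ is bounded below by a positive constant for $z\in Z\cap V$.

(i) Multiplying by an even monomial does not make $M$ a sum of squares. We can therefore fix $\eta>0$, independently of $\delta$, such that $s^{d-4}F$ is not a sum of squares, where

$$F(s,h)=h_1^{N-6}M(s,h)+\eta s^4|h|^{N-4}=F_0(h)+s^2F_2(h)+s^4F_4(h).$$

Here $F_i$ is a form of degree $N-i$, and $F_4\ge\eta|h|^{N-4}$. Given $(\tau,h^0)\in\Omega$, choose $p$ with

$$p(\iota(w,h^0+h))=f_{\tau,d-4}(w)F_0(h)+f_{\tau,d-2}(w)F_2(h)+f_{\tau,d}(w)F_4(h).$$

At $w=\gamma(\tau+s)$ this equals $s^{d-4}F(s,h)+O(|s|^{d+1}|h|^{N-4})$, and the first term is at least $\eta s^d|h|^{N-4}$. At $w=(z,0)$ with $z\in Z\cap V$, it equals $f_{\tau,d}(z,0)F_4(h)+O(|h|^{N-2})$.

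Both expressions are non-negative once $\delta$ is small, uniformly in $(\tau,h^0)$. Thus $p\in\mathcal P_m(D\cap V)$. The leading form of $p\circ\sigma$ at $(\tau,h^0)$ is $s^{d-4}F$, which has degree $J$.

(ii) Let $\psi$ be such a limit, and let $(\tau,h^0)\in\Omega$. There are unique $P_i\in\mathcal H_{2,N}$ with

$$\psi(\tau+s,h^0+h)=\sum_{i=0}^df_{\tau,i}(\gamma(\tau+s))\,P_i(h).$$

We claim that

$$\sum_{i=0}^d\zeta(f_{\tau,i})P_i(h)\ge0\qquad\text{whenever }h^0+h\in[-\delta,\delta]^2.\tag{8}$$

If $\psi=q\circ\sigma$ with $q\in\mathcal P_m(D)$, then by Lemma 8(ii) the left side is $\sum_z\nu_z\,q(\iota((z,0),h^0+h))\ge0$. The inequality passes to limits.

Suppose that $\psi$ vanishes to order at least $J$ at $(\tau,h^0)$. Since $P_i$ is the coefficient of $s^i$, it vanishes to order at least $J-i$. In particular, $P_i=0$ for $i<d-4$.

Let $R_i$ be the part of $P_i$ of degree $J-i$. The Taylor form of $\psi$ of degree $J$ is $\sum_{i=d-4}^ds^iR_i(h)$. It is non-negative, so $R_d\ge0$. On the other hand, the part of degree $J-d$ in (8) gives $\zeta(f_{\tau,d})R_d\ge0$. Hence $R_d=0$.

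Since $d-1$ is odd, non-negativity now forces $R_{d-1}=0$. The Taylor form is thus $s^{d-4}$ times a non-negative ternary form of degree at most two in $s$. It is therefore a sum of squares. □

**Theorem 10** *Assume that $V$ is semialgebraic and $\beta_m(V)=\infty$. Then, for some $r$, there is a semialgebraic domain $D\subseteq U\times\mathbb R^r$ such that no $Q\approx\mathcal P_m(D\cap V)$ has a description by finitely many copies of $\mathcal P_m(D)$.*

*Proof.* Take $D$ and $\sigma$ from Lemma 9, and suppose that a description exists. Apply Lemma 7 with $S=D\cap V$ and $\sigma_1=\sigma$. At the resulting point $u^0$, take $p$ from Lemma 9(i). Then Lemma 7(b) contradicts Lemma 9(ii). □

### 5.3 Binary variables

The same tools give the exact number of copies for the Balas-Ceria-Cornuéjols operator, in the settings of Examples 1 and 2.

**Theorem 11** *Let $V=\{0,1\}^n$. Assume either $m=1$ and $U=[0,1]^n$, or $m\in\{2,3\}$ and $U=\mathbb R^n$. Then, for some $r$, there is a semialgebraic domain $D\subseteq U\times\mathbb R^r$ such that every description of a set $Q\approx\mathcal P_m(D\cap V)$ uses at least $2^n$ copies of $\mathcal P_m(D)$.*

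*Proof.* Apply Lemma 9 to the auxiliary constraint $[0,1]\subseteq\mathbb R$, obtaining $D^0,\sigma,\Omega,J$. Let $S^-$ and $S^+$ be the closures of $\sigma(\Omega)$ and $D^0\setminus\sigma(\Omega)$. Then $D^0=S^-\cup S^+$ and $\dim S^+\le2$. Fix $w^0\in\sigma(\Omega)$.

Introduce a separate block of continuous variables for each $x\in V$. Let $j_x(w)$ be the point with first component $x$, with $(1,w)$ in block $x$, and with zeros in all other blocks. Let $D$ consist of the sets $j_x(S^-)$ and the points

$$\theta j_x(w)+(1-\theta)j_{x'}(w^0),\qquad x\ne x',\quad w\in S^+,$$

where $\theta=\frac12$ if $m=1$, and $\theta\in\{-1,\frac12,2\}$ otherwise. Then $D\cap V=\bigcup_xj_x(S^-)$.

Affine functions of one variable satisfy $f(0)+f(1)=2f(\frac12)$. Polynomials of degree at most three satisfy

$$f(0)+f(1)=\tfrac19f(-1)+\tfrac{16}9f(\tfrac12)+\tfrac19f(2).$$

It follows that

$$q\circ j_x+q(j_{x'}(w^0))\in\mathcal P_m(D^0)\qquad\text{for }q\in\mathcal P_m(D),\ x\ne x'.\tag{9}$$

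Given a description, apply Lemma 7 to each of the maps $\sigma_x=j_x\circ\sigma$, obtaining $u^0_x$ and $\Pi_x$. Take the polynomial of Lemma 9(i) at $u^0_x$, and let $p_x$ be its homogenization to degree $m$ in block $x$. Then $p_x\in\mathcal P_m(D\cap V)$, and $p_x\circ\sigma_{x'}=0$ for $x'\ne x$.

Fix witnesses for $p_x+\epsilon$, and pass to a subsequence that works for all these applications of Lemma 7. By part (b), there is $(i(x),b(x))\in\Pi_x$ such that $\psi=\lim q^\epsilon_{i(x)}\circ\sigma_{b(x)}$ has an exceptional zero of order $J$.

Suppose that $i(x')=i(x)=i$ for some $x'\ne x$. Part (a), applied to $\sigma_{x'}$ and the same witnesses, gives $q_i^\epsilon\circ\sigma_{b(x')}\to0$. Hence $b(x')\ne b(x)$ and $q_i^\epsilon(j_{b(x')}(w^0))\to0$. By (9), $\psi$ is then a limit of functions $q\circ\sigma$ with $q\in\mathcal P_m(D^0)$. This contradicts Lemma 9(ii). So $x\mapsto i(x)$ is injective, and $k\ge2^n$. □

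## 6 Lift-and-project revisited

We can now state the characterization in one place.

**Theorem 12** *For semialgebraic $V$, the following are equivalent.*

*(a) $V$ is a finite union of facial sets in degree $m$.*

*(b) For each $r$, one description (1) turns every $K\approx\mathcal P_m(D)$ into some $Q\approx\mathcal P_m(D\cap V)$, for all domains $D\subseteq U\times\mathbb R^r$.*

*(c) There is $k\ge1$ such that, for every domain $D$, each $p\in\mathcal P^o_m(D\cap V)$ is implied on $V$ by $k$ members of $\mathcal P_m(D)$.*

*(d) For every semialgebraic domain $D$, some $Q\approx\mathcal P_m(D\cap V)$ has a description, which may depend on $D$, by finitely many copies of $\mathcal P_m(D)$.*

*When they hold, $\beta_m(V)$ is both the least $k$ in (c) and, for $r\ge2$, the least number of copies in (b).*

*Proof.* Theorem 1 shows that (a) implies (b) and (c), with $k=\beta_m(V)$. Clearly (b) implies (d). Theorems 5 and 10 show that (c) and (d), respectively, imply (a). The last statement follows from Theorem 5 and Section 2.2. □

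Combining this with the examples of Section 2.3 answers the questions in the introduction.

**Corollary 1** *Let $U$ be the whole space, and say that $V$ admits lift-and-project in degree $m$ if the conditions of Theorem 12 hold.*

*(i) In degrees two and three, the semialgebraic sets that admit it are exactly the finite unions of affine subspaces.*

*(ii) The zero set of an irreducible polynomial of degree $d$ that changes sign admits it if and only if $m\ge2d$. In particular, the degree bound of [23, Cor. 1] is sharp.*

*(iii) The constraint $\operatorname{rank}X\le\rho$ on $a\times b$ matrices, with $\rho<\min(a,b)$, admits it if and only if $m\ge2\rho+2$.*

*(iv) The constraint $0\le x\le1$ admits it in no degree.*

**Remark 2** The continuous variables cannot be dropped from Theorem 10. If $V$ is a curve and $r=0$, then $\mathcal P_m(D\cap V)$ has an LMI description for every semialgebraic $D$ [20].

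The domains in Theorems 10 and 11 are not convex, and we do not know whether convex ones always exist for $m\ge2$. Nor do we know whether $\beta_m(V)$ is the exact worst-case number of copies in (d) for every $V$, as it is in Theorem 11.

## References

[1] G. Averkov, *Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization*, SIAM J. Appl. Algebra Geom., 3:128–151, 2019.

[2] E. Balas, *Disjunctive programming: properties of the convex hull of feasible points*, Discrete Appl. Math., 89:3–44, 1998.

[3] E. Balas, S. Ceria and G. Cornuéjols, *A lift-and-project cutting plane algorithm for mixed 0-1 programs*, Math. Program., 58:295–324, 1993.

[4] E. Balas, J. Tama and J. Tind, *Sequential convexification in reverse convex and disjunctive programming*, Math. Program., 44:337–350, 1989.

[5] G. Blekherman and L. Fialkow, *The core variety and representing measures in the truncated moment problem*, J. Operator Theory, 84:185–209, 2020.

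[6] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer-Verlag, 1998.

[7] J. Borwein and H. Wolkowicz, *Facial reduction for a cone-convex programming problem*, J. Austral. Math. Soc. Ser. A, 30:369–380, 1981.

[8] S. Burer, *On the copositive representation of binary and continuous nonconvex quadratic programs*, Math. Program., 120:479–495, 2009.

[9] M. D. Choi, T. Y. Lam and B. Reznick, *Real zeros of positive semidefinite forms. I*, Math. Z., 171:1–26, 1980.

[10] V. Chvátal, W. Cook and M. Hartmann, *On cutting-plane proofs in combinatorial optimization*, Linear Algebra Appl., 114/115:455–499, 1989.

[11] M. Conforti, M. Di Summa and Y. Faenza, *Balas formulation for the union of polytopes is optimal*, Math. Program., 180:311–326, 2020.

[12] H. Fawzi, J. Gouveia, P. Parrilo, J. Saunderson and R. Thomas, *Lifting for simplicity: concise descriptions of convex sets*, SIAM Rev., 64:866–918, 2022.

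[13] J. Gouveia, P. Parrilo and R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res., 38:248–264, 2013.

[14] S. Kim, M. Kojima and K.-C. Toh, *A geometrical analysis on convex conic reformulations of quadratic and polynomial optimization problems*, SIAM J. Optim., 30:1251–1273, 2020.

[15] T. S. Motzkin, *The arithmetic-geometric inequality*, in Inequalities, Academic Press, 205–224, 1967.

[16] L. Lovász and A. Schrijver, *Cones of matrices and set-functions and 0-1 optimization*, SIAM J. Optim., 1:166–190, 1991.

[17] J. Peña, J. Vera and L. Zuluaga, *Exploiting equalities in polynomial programming*, Oper. Res. Lett., 36:223–228, 2008.

[18] J. Peña, J. Vera and L. Zuluaga, *Completely positive reformulations for polynomial optimization*, Math. Program., 151:405–431, 2015.

[19] J. Saunderson, *Limitations on the expressive power of convex cones without long chains of faces*, SIAM J. Optim., 30:1033–1047, 2020.

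[20] C. Scheiderer, *Semidefinite representation for convex hulls of real algebraic curves*, SIAM J. Appl. Algebra Geom., 2:1–25, 2018.

[21] C. Scheiderer, *Spectrahedral shadows*, SIAM J. Appl. Algebra Geom., 2:26–44, 2018.

[22] H. D. Sherali and W. P. Adams, *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems*, SIAM J. Discrete Math., 3:411–430, 1990.

[23] L. Zuluaga, J. Vera and J. Peña, *Lift-and-project for 0–1 programming via algebraic geometry*, manuscript, Carnegie Mellon University, 2003.
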